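\documentclass[twoside,11pt]{article}

\usepackage{jmlr2e}
\usepackage{amsmath, amssymb}

\newcommand{\Key}{\mathrm{Key}}
\newcommand{\Glue}{\mathrm{Glue}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}

\ShortHeadings{Characterizing Minimum Description Length Clustering}{}
\firstpageno{1}

\begin{document}

\title{Characterizing Minimum Description Length Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}%
We state Kleinberg's clustering axioms for random variables and prove that they single out the Minimum Description Length member of the Q-Clustering family. Consistency asks that the output survive when a point learns something from its own cluster, or forgets something that says nothing further about that cluster. The axioms mention no entropy, objective or tree, and we assume neither continuity nor symmetry. For every $2\le k\le n-1$, Consistency and $k$-Richness force the output to minimize the sum of the Shannon entropies of the clusters plus a penalty that depends only on the partitioning. Scale-Invariance removes the penalty. The same theorem holds for general submodular functions. The main tool is an exact, single-copy conversion theorem for triples of random variables.
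\end{abstract}

\section{Introduction}

Axioms for clustering are meant to tell us which method to use. With pairwise similarities as input, they fall short of this. Once the number of clusters is fixed, the axioms of \cite{kleinberg} hold both for Single-Linkage and for Max-Sum, which maximizes the total similarity inside clusters. Uniqueness theorems therefore add a property that points to the intended method, such as dependence on a particular tree \citep{bosagh2009,bosagh2012}.

The Q-Clustering family of \cite{qclustering} contains an objective of a different kind. Each point is a random variable, and the Minimum Description Length (MDL) objective seeks the clusters that are cheapest to encode separately. \cite{bosagh2012} left its characterization open, because Consistency is phrased in terms of pairwise similarities and a joint distribution supplies no evident substitute. They also asked for an extension to general submodular functions, and expected the Gomory-Hu tree to provide the distinguishing property.

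We answer both questions, and find that no distinguishing property is needed. Our Consistency axiom uses only conditional independence. It lets a point \emph{learn} anything that its cluster can produce, and \emph{forget} anything that carries no additional information about its cluster. With the corresponding forms of the other two axioms, we prove the following for all $n$ and $2\le k\le n-1$.
\begin{itemize}
\item Every Consistent, $k$-Rich function minimizes $\sum_{C\in\Gamma}H(X_C)+c(\Gamma)$ over $k$-partitionings $\Gamma$, for a fixed penalty $c$ (Theorem \ref{twopart}). This is a two-part description length, in which $c(\Gamma)$ pays for naming the partitioning.
\item If the function is also Scale-Invariant, it is MDL, up to the breaking of ties (Theorem \ref{main}).
\item Both statements remain true when entropy is replaced by an arbitrary polymatroid, which covers all submodular objectives (Theorem \ref{submod}).
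\end{itemize}

Shannon entropy appears in the conclusion without appearing in the axioms. The function being characterized may inspect the whole joint distribution, and is not assumed to compute any score. Entropy enters through Theorem \ref{convert}. Suppose that point 1 must join either point 2 or point 3. We show that whenever $I(X_1;X_2)-I(X_1;X_3)$ is smaller for one distribution than for another, the first can be turned into the second by finitely many steps, each of which favors point 2 by the standard of Consistency. The conversion is exact and uses a single copy of the distribution.

\subsection{Previous Work}

The axioms originate with \cite{kleinberg}, and their fixed-$k$ form with \cite{bosagh2009}. Linkage methods have been characterized by \cite{ackerman} and \cite{memoli}, and \cite{kuroda} recently showed that uncountably many methods satisfy hierarchical versions of the axioms. All of these take pairwise data as input. For random variables, \cite{qclustering} introduced the objective studied here, which applies the MDL principle of \cite{rissanen}, and \cite{chan} developed a hierarchical theory based on multivariate mutual information. Both start from Shannon entropy. We know of no earlier uniqueness theorem for MDL clustering.

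Characterizations of entropy and mutual information usually begin with a real-valued functional and impose additivity or a grouping rule \citep{aczel,fullwood,lichen}. \cite{jiao} begin with a loss function and impose data processing. Closest in spirit to Theorem \ref{convert} are the derivation of thermodynamic entropy from an accessibility order by \cite{lieb}, and the theorem of \cite{mueller} that majorization with correlating catalysts is governed by Shannon entropy and support size. Our order is different, and we do not use these results.

Theorem \ref{twopart} has the form of the theorem of \cite{roberts} on affine maximizers. There, numerical valuations and the inequality that compares them are given at the start. Here, deriving that inequality is most of the work. We then finish with a theorem of \cite{saksyu}. Our constructions also use one-time pads, functional representation \citep[Appendix B]{elgamal}, systematic sampling \citep{madow}, and the pairwise keys of \cite{pin}.

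\subsection{Formal Preliminaries}

Fix $S=\{1,\dots,n\}$ and $2\le k\le n-1$. Let $\Pi$ be the set of partitionings of $S$ into $k$ nonempty clusters. A \emph{source} is a joint distribution of finite-valued random variables $X=(X_1,\dots,X_n)$. We say that point $i$ \emph{holds} $X_i$, and write $X_A=(X_i)_{i\in A}$. Sources that differ only by renaming the values of individual variables are identified, so a point may re-encode its data by any injective map. A point with constant data holds nothing. A \emph{partitioning function} $F$ maps sources to $\Pi$.

In the product $X\otimes Y$, point $i$ holds $(X_i,Y_i)$, with $X$ and $Y$ independent. We write $U\perp V\mid W$ for conditional independence. Logarithms are to base 2, and \emph{fresh} means uniform and independent of everything introduced earlier.

\subsubsection{Minimum Description Length}

The description length of $\Gamma\in\Pi$ is
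$$L_\Gamma(X)=\sum_{C\in\Gamma}H(X_C).$$
It is additive under $\otimes$. For a \emph{penalty} $c:\Pi\to\mathbb R$, the function $\mathrm{MDL}_c$ returns the minimizer of $L_\Gamma(X)+c(\Gamma)$ that comes first in a fixed ordering of $\Pi$. MDL is the case $c=0$.

\subsubsection{Keys and Parities}

A \emph{key} on a pair of points is a fresh variable held by both. In $\Key_\Gamma(m)$, each cluster of $\Gamma$ has its own $m$ fresh bits, held by all its members. Any other $k$-partitioning splits a cluster of $\Gamma$, so
\begin{equation}\label{keycost}
L_\Gamma(\Key_\Gamma(m))=km,\qquad L_\Lambda(\Key_\Gamma(m))\ge (k+1)m\quad\text{for }\Lambda\ne\Gamma .
\end{equation}

A \emph{parity} on a set $T$ with $|T|\ge2$ gives each point of $T$ a share in $\Z_N$. The sum of the shares has a prescribed law $\nu$, and the shares are uniform given their sum. Any proper subset of the shares is then independent and uniform. The \emph{strength} $t=\log N-H(\nu)$ can be any nonnegative real. The description length of $\Gamma$ is $|T|\log N-t$ if $T$ lies inside a cluster, and $|T|\log N$ otherwise. A key is a parity on two points with sum zero.

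Integer similarities $s$ define a source in which each pair $i,j$ has an $s(i,j)$-bit key. On this \emph{key graph}, $L_\Gamma$ is a constant plus the total similarity between clusters, so MDL is Max-Sum.

\subsubsection{Submodular Functions}

A \emph{polymatroid} is a monotone submodular function $f:2^S\to\mathbb R$ with $f(\emptyset)=0$. The entropy function $A\mapsto H(X_A)$ is an example. Any submodular function becomes a polymatroid after adding a modular function and a constant, and this shifts $\sum_{C\in\Gamma}f(C)$ equally for all $\Gamma\in\Pi$.

\subsubsection{Monotone Choice Rules}

We use the following result, stated with costs in place of values.

\begin{theorem}[\citealp{saksyu}]\label{sy}
Let $\mathcal A$ be finite, let $D\subseteq\mathbb R^{\mathcal A}$ be convex, and let $\varphi:D\to\mathcal A$ satisfy $w_a-w_b\le w'_a-w'_b$ whenever $\varphi(w)=a$ and $\varphi(w')=b$. Then there is $c:\varphi(D)\to\mathbb R$ such that, for every $w\in D$, $\varphi(w)$ minimizes $w_a+c(a)$ over $a\in\varphi(D)$.
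\end{theorem}

\section{Uniqueness Results}

\subsection{Axioms}

Multiplying the similarities of a key graph by $m$ amounts to taking $m$ independent copies of it. This suggests the first axiom.
\begin{center}
\textsc{Scale-Invariance.} \textit{$F(X^{\otimes m})=F(X)$ for every source $X$ and integer $m\ge1$.}
\end{center}

The second says that no partitioning is ruled out, given enough evidence for it.
\begin{center}
\textsc{$k$-Richness.} \textit{For every source $X$ and $\Gamma\in\Pi$ there is an $m$ with $F(X\otimes\Key_\Gamma(m))=\Gamma$.}
\end{center}
For positive similarities, $k$-Richness is usually stated as surjectivity. Under the other two axioms, this is equivalent to saying that any input yields $\Gamma$ once its in-cluster similarities are raised far enough. (Scale up an input with output $\Gamma$ until its between-cluster similarities exceed the given ones, and apply Consistency.) It is this second form that we have translated.

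For the third axiom, let $M$ be a finite-valued variable jointly distributed with $X$. Let $X^{i+M}$ be the source in which $X_i$ is replaced by $(X_i,M)$, and let $C$ be the cluster of $\Gamma$ containing $i$. There are two kinds of \emph{$\Gamma$-move}.
\begin{itemize}
\item \emph{Learning} passes from $X$ to $X^{i+M}$, provided that $M\perp X\mid X_C$.
\item \emph{Forgetting} passes from $X^{i+M}$ to $X$, provided that $M\perp X_C\mid X_i$.
\end{itemize}
Learning can tie $i$ more closely to its cluster, but tells the cluster nothing new about the outside. Forgetting can loosen the ties of $i$ to the outside, but loses nothing that $i$ knew about its cluster. A \emph{$\Gamma$-transformation} of $X$ is the result of finitely many $\Gamma$-moves.
\begin{center}
\textsc{Consistency.} \textit{If $X'$ is an $F(X)$-transformation of $X$, then $F(X')=F(X)$.}
\end{center}

\begin{lemma}\label{basic}
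\textup{(a)} If $X\to X'$ is a $\Gamma$-move, so is $X\otimes Z\to X'\otimes Z$.
\textup{(b)} If only the points of one cluster of $\Gamma$ hold data in $Y$, then $X\otimes Y$ is a $\Gamma$-transformation of $X$.
\textup{(c)} If $Y$ is a parity on a set contained in no cluster of $\Gamma$, then $X$ is a $\Gamma$-transformation of $X\otimes Y$.
\end{lemma}
\begin{proof}
In (a), take $Z$ independent of $(X,M)$, which preserves both conditional independences. In (b), the points learn their variables $Y_i$ one at a time, each sampled given the earlier ones. In (c), the points forget their shares one at a time. A cluster holds a proper subset of the shares, so each share is independent of everything else in its cluster.
\end{proof}

On key graphs, (b) and (c) say that raising in-cluster similarities and lowering between-cluster similarities are $\Gamma$-transformations. Our axiom therefore extends Kleinberg's. Part (b) also shows that, for Consistent $F$, the equation in $k$-Richness holds for all large $m$.

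\begin{definition}
A Clustering Function on sources is a partitioning function satisfying Scale-Invariance, $k$-Richness and Consistency.
\end{definition}

\begin{theorem}\label{exist}
Every $\mathrm{MDL}_c$ is Consistent and $k$-Rich, and MDL is a Clustering Function.
\end{theorem}
\begin{proof}
Giving $M$ to point $i$ increases $L_\Lambda$ by $H(M\mid X_{C'})$, where $C'$ is the cluster of $i$ in $\Lambda$. This amount lies between $H(M\mid X)$ and $H(M\mid X_i)$. For $\Lambda=\Gamma$ it equals the lower bound in a learning move, and the upper bound in a forgetting move. Hence no $\Gamma$-move decreases any difference $L_\Lambda-L_\Gamma$, which gives Consistency. Equation \eqref{keycost} gives $k$-Richness, and additivity gives Scale-Invariance when $c=0$.
\end{proof}

\subsection{Properties}

The two notions in this section are tools for the proof. Neither is an assumption on $F$.

Let $\mathcal S\subseteq\Pi$ and $c:\mathcal S\to\mathbb R$. We say that $F$ \emph{respects} $c$ on $\mathcal S$ if, whenever $F(X)\in\mathcal S$, it minimizes $L_\Gamma(X)+c(\Gamma)$ over $\mathcal S$. We call $\mathcal S$ \emph{regular} if $F$ respects some $c$ on it. Our goal is to show that $\Pi$ is regular. For $k$-Rich $F$, a pair $\{\Gamma,\Gamma'\}$ is regular exactly when
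\begin{equation}\label{mono}
L_\Gamma(X)-L_{\Gamma'}(X)\le L_\Gamma(Y)-L_{\Gamma'}(Y)\qquad\text{whenever } F(X)=\Gamma,\ F(Y)=\Gamma'.
\end{equation}
Indeed, $c(\Gamma')-c(\Gamma)$ can be any number between the supremum of the left side and the infimum of the right side.

Given $\Gamma$ and $\Gamma'$, write $X\preceq Y$ if $Y$ can be reached from $X$ by finitely many steps, each a $\Gamma$-move or the reverse of a $\Gamma'$-move. No such step can change the output of a Consistent function from $\Gamma$ to $\Gamma'$. Write $X\sim Y$ if $X\preceq Y$ and $Y\preceq X$. By Lemma \ref{basic}(a), both relations are preserved by taking a product with any source.

\subsection{A Conversion Theorem}\label{sec:convert}

In this section there are three points, $\Gamma=\{\{1,2\},\{3\}\}$ and $\Gamma'=\{\{1,3\},\{2\}\}$. Put
$$\Delta(X)=L_{\Gamma'}(X)-L_\Gamma(X)=I(X_1;X_2)-I(X_1;X_3).$$
The proof of Theorem \ref{exist} shows that $X\preceq Y$ implies $\Delta(X)\le\Delta(Y)$. We prove the converse, apart from the case of equality.

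\begin{theorem}\label{convert}
If $\Delta(X)<\Delta(Y)$, then $X\preceq Y$.
\end{theorem}

The following steps are allowed in $\preceq$. In each rule, $X$ is the source without $M$.
\begin{enumerate}
\item[(R1)] Point 2 may acquire anything, and point 3 may discard anything.
\item[(R2)] Point 1 may acquire $M$ if $M\perp X_3\mid (X_1,X_2)$, and discard $M$ if $M\perp X_2\mid (X_1,X_3)$.
\item[(R3)] Point 1 may acquire $M$ if $M\perp X_3\mid X_1$, and discard $M$ if $M\perp X_2\mid X_1$.
\item[(R4)] Point 3 may acquire $M$ if $M\perp X_1\mid X_3$, and point 2 may discard $M$ if $M\perp X_1\mid X_2$.
\end{enumerate}
Rule (R2) comes from learning and the others from forgetting. In particular, every point may sample new variables from its own data. Exchanging points 2 and 3 reverses $\preceq$ and negates $\Delta$. If all three points hold a variable $E$, a conversion may be carried out on a single branch $\{E=e\}$, by taking each $M$ to be constant on the other branches.

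Let $\langle a,b\rangle$ consist of a key with $a$ values on $\{1,2\}$ and a key with $b$ values on $\{1,3\}$. Then
\begin{equation}\label{cancel}
\langle N,N\rangle\sim\langle1,1\rangle .
\end{equation}
To see this, start from nothing. Points 2 and 3 acquire fresh $K,K'\in\Z_N$ by (R1) and (R4). Point 1 acquires $K+K'$ by (R3), and then $K$ by (R2). Thus $\langle1,1\rangle\preceq\langle N,N\rangle$, and the reverse follows by exchanging 2 and 3.

Up to $\sim$, therefore, $\langle a,b\rangle$ depends only on the ratio $t=a/b$, and we denote it by $[t]$. More generally, let $E$ take values $e$ with probabilities $p_e>0$, and let $\rho_e$ be positive rationals. In the source $[E;\rho]$, all points hold $E$, and on the branch $E=e$ they hold $[\rho_e]$ as well. We have $[E;\rho]\otimes[t]\sim[E;t\rho]$ and $\Delta([E;\rho])=\Ex\log\rho_E$. Operations on vectors indexed by $e$ are coordinatewise.

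We will convert any source into some $[E;\rho]$ at almost no cost in $\Delta$, and then average away the dependence of $\rho$ on $E$. Both stages rest on the next lemma. For positive integers $b_e$, let $Q(E,b)$ be the source in which point 2 holds nothing, while points 1 and 3 both hold $E$ and a variable that is uniform on $b_e$ values given $E=e$.

\begin{lemma}\label{flatten}
If $r_e\ge p_e$ are rational, then $Q(E,b)\preceq[E;r/b]$.
\end{lemma}
\begin{proof}
Choose $N$ so that all $n_e=Nr_e$ are integers. Let $N'$ be a common multiple of the $n_e$, and put $d_e=N'b_e/n_e$. By \eqref{cancel} it suffices to show
$$Q(E,b)\otimes\langle N,N'\rangle\preceq[E;1/d],$$
since taking a product with $\langle N',N\rangle$ then gives the claim. On the left, points 1 and 2 share a fresh $U\in\Z_N$. Points 1 and 3 share $(E,K,K')$, where $(K,K')$ is uniform on $\Z_{n_e}\times\Z_{d_e}$ given $E=e$.

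Divide a circle of length one into half-open arcs of lengths $p_e$. For a uniform point $\theta$ on it, let $R(u)$ be the label of the arc containing $\theta+u/N$. The random function $R$ on $\Z_N$ takes finitely many values, and
$$\Pr[R(u)=e]=p_e,\qquad |R^{-1}(e)|\le\lceil Np_e\rceil\le n_e .$$
If $R$ is independent of $U$, then $(U,R(U))$ has the law of $(U,E)$. We convert as follows.
\begin{enumerate}
\item Point 1 samples $R$ given $(U,E)$, so that $R\perp U$ and $R(U)=E$. Let $J\in\Z_{n_E}$ be the position of $U$ in the ordered set $R^{-1}(E)$.
\item Point 1 samples a vector $V=(V_e)$ with $V_e\in\Z_{n_e}\times\Z_{d_e}$. It sets $V_E=(J+K,K')$ and takes the other coordinates fresh. Given $(R,U)$, the vector $V$ is uniform. So $R$, $U$ and $V$ are independent.
\item Together with $(R,V)$, the data $(E,K,K')$ of point 3 determine $J$ and hence $U$. By (R2), point 1 discards everything except $(R,V)$. It then discards $R$ by (R3), because point 2 holds only $U$.
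\item Point 2 acquires $E$ by (R1). It discards $U$ by (R4), because $V\perp(U,E)$. Point 3 discards $K$.
\item Point 1 acquires $E$ by (R2) and reads $K'$ from $V_E$. It discards everything except $(E,K')$ by (R3), because point 2 holds only $E$.
\end{enumerate}
Now all points hold $E$, and points 1 and 3 also hold $K'$. This is $[E;1/d]$.
\end{proof}

\begin{lemma}\label{normal}
For every $X$ and $\varepsilon>0$ there is a source $[E;\rho]$ with $X\preceq[E;\rho]$ and $\Ex\log\rho_E<\Delta(X)+2\varepsilon$.
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Define a random function $\Phi$ on the support of $(X_1,X_2)$. Set $\Phi(X_1,X_2)=X_3$, and at every other argument draw the value independently from the corresponding conditional law of $X_3$. Then $\Phi\perp(X_1,X_2)$. Point 2 acquires $\Phi$ by (R1), and point 1 acquires $X_3$ by (R2). Since
$$I(X_1,X_3;X_2,\Phi)-H(X_3)=I(X_1;X_2)+H(X_3\mid X_1)-H(X_3)=\Delta(X),$$
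the value of $\Delta$ is unchanged. We may thus assume that $X_3$ is a function of $X_1$. Write $B$ for the data of point 2, and let $X_3$ take values in $\Z_\ell$.

\item Represent $X_1$ as the conditional quantile, given $X_3$, of a uniform $\theta\in[0,1)$ independent of $X_3$. These quantile functions have finitely many jumps, say $h$ in total. Cut $[0,1)$ at the jumps and at the multiples of $1/N$, obtaining $m\le N+h$ intervals. Let $M\in\Z_m$ index the interval containing $\theta$. Then $M\perp X_3$, the pair $(M,X_3)$ determines $X_1$, and $H(M)\ge\log N$. Choose $N$ so large that $\log m<H(M)+\varepsilon$.

Point 1 samples $M$ given $X_1$, which does not change $\Delta$. It now holds $Z=(M,X_3)$, an element of $G=\Z_m\times\Z_\ell$, and
\begin{equation}\label{delta}
\Delta(X)=I(Z;B)-H(X_3)=H(M)-H(Z\mid B).
\end{equation}

\item By \eqref{cancel}, we may take a product with $\langle m\ell,m\rangle\otimes[1/\ell]$. Set the factor $[1/\ell]$ aside. Call the remaining keys $K\in G$, on $\{1,2\}$, and $K'\in\Z_m$, on $\{1,3\}$. Point 1 re-encodes its data as $(V,V',Z)$, where $V=Z+K$ and $V'=M+K'$.

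\item Together with $V'$, the data $(X_3,K')$ of point 3 determine $Z$. So point 1 discards $Z$ by (R2). It discards $V'$ by (R3), because $V'\perp(V,B,K)$. Point 3 discards its data and then acquires $(B,Z)$ by (R4), because $(B,Z)\perp V$. Point 1 acquires $(B,K)$ by (R2), and so recovers $Z$.

\item Now all points hold $B$, points 1 and 3 hold $Z$, and points 1 and 2 hold the independent key $K$. This key and the factor $[1/\ell]$ combine to give $[m]$. On each branch $B=\beta$, apply Lemma \ref{flatten} to $Q(Z,1)$, with rationals $r_{\beta,z}$ satisfying
$$\Pr[Z=z\mid B=\beta]\le r_{\beta,z}<2^{\varepsilon}\Pr[Z=z\mid B=\beta]$$
for all $(\beta,z)$ of positive probability.
\end{enumerate}
The result is $[E;\rho]$ with $E=(B,Z)$ and $\rho=mr$. By \eqref{delta},
$$\Ex\log\rho_E<\log m-H(Z\mid B)+\varepsilon<\Delta(X)+2\varepsilon .$$
\end{proof}

The next lemma lets a loss on one branch be paid for by a gain on another.

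\begin{lemma}\label{trade}
If $\sigma_e$ are positive rationals with $\sum_e p_e/\sigma_e<1$, then $[E;\rho]\preceq[E;\sigma\rho]$.
\end{lemma}
\begin{proof}
After taking a product with a suitable $[t]$, which can be cancelled at the end, we may assume that $\rho_e=1/b_e$ with $b_e$ an integer. So all points hold $E$, and points 1 and 3 hold a variable $K$ that is uniform on $\Z_{b_E}$ given $E$. Choose positive integers $n_e$ with sum $N$ such that $r_e=\sigma_en_e/N\ge p_e$. Divide $\Z_N$ into blocks of sizes $n_e$.
\begin{enumerate}
\item Point 1 samples $V=(V_e)$, with $V_e\in\Z_{b_e}$, $V_E=K$ and the other coordinates fresh. Then $V\perp E$. Point 1 discards $(E,K)$ by (R2), and point 2 discards $E$ by (R4).
\item Point 3 samples $Z$ uniformly from the block of $E$. Point 1 samples a fresh $W\in\Z_N$. Point 2 acquires $U=W-Z$ by (R1). Note that $U$ is uniform and independent of $(V,Z)$.
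\item Point 1 acquires $U$ by (R2), and so recovers $Z$, $E$ and $K=V_E$. It discards everything except $(U,Z,K)$ by (R3), because point 2 holds only $U$.
\end{enumerate}
Points 1 and 2 now share $U$, and points 1 and 3 share $(Z,K)$. This is $[N]\otimes Q(E,b')$ with $b'_e=n_eb_e$. Lemma \ref{flatten} converts it into $[E;Nr/b']=[E;\sigma/b]$.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{convert}.}
Choose a rational $t$ with $\Delta(X)<\log t<\Delta(Y)$. It suffices to prove $X\preceq[t]$, since the same statement with points 2 and 3 exchanged gives $[t]\preceq Y$.

By Lemma \ref{normal}, $X\preceq[E;\rho]$ with $\Ex\log(\rho_E/t)<0$. The function $x\mapsto\sum_ep_e(\rho_e/t)^x$ equals 1 at $x=0$ and has negative derivative there. So it is less than 1 at $x=1/m$ for some integer $m$. Choose rationals $\sigma_e<(t/\rho_e)^{1/m}$, close enough to this bound that $\sum_ep_e/\sigma_e<1$. Apply Lemma \ref{trade} $m$ times with $\sigma$, and once more with $t/(\sigma^m\rho)$, whose coordinates all exceed 1. This gives
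$$[E;\rho]\preceq[E;\sigma^m\rho]\preceq[E;t].$$
Finally, points 1, 2 and 3 discard $E$ in turn, by (R2), (R4) and (R1). What remains is $[t]$.
\end{proof}

\subsection{Uniqueness Theorems}

We return to $n$ points. We first check that all three axioms are needed; Table \ref{tab} summarizes the examples.

\begin{theorem}\label{necessary}
For any two of the three axioms, some partitioning function satisfies both and does not always minimize $L_\Gamma$.
\end{theorem}
\begin{proof}
\textit{Without $k$-Richness.} Take a constant function.

\textit{Without Scale-Invariance.} Take $\mathrm{MDL}_c$ with $c(\Gamma_0)=-n$ for one $\Gamma_0$, and $c=0$ elsewhere. For $\Lambda\neq\Gamma_0$ it returns $\Gamma_0$ on $\Key_\Lambda(1)$, where the unique minimizer is $\Lambda$.

\textit{Without Consistency.} In the definition of MDL, replace $H$ by the R\'enyi entropy $H_2(p)=-\log\sum_x p_x^2$. This is additive and agrees with $H$ on uniform laws, so the other two axioms hold. Divide $S$ into $k+1$ groups, and put long keys on all pairs inside each group. Take points $a,b,c$ in different groups. Let $a,c$ share one fair bit, and let $a,b$ share a variable with law $(\frac34,\frac18,\frac18)$, for which $H_2<1<H$. MDL merges the groups of $a$ and $b$, while the R\'enyi version merges those of $a$ and $c$.
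\end{proof}

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & Consistency & $k$-Richness & Scale-Invariance\\ \hline
MDL & \checkmark & \checkmark & \checkmark\\ \hline\hline
$\mathrm{MDL}_c$, $c$ not constant & \checkmark & \checkmark & $\times$\\ \hline
R\'enyi description length & $\times$ & \checkmark & \checkmark\\ \hline
Constant function & \checkmark & $\times$ & \checkmark\\ \hline
\end{tabular}
\caption{\label{tab}The axioms satisfied by each function. By Theorems \ref{twopart} and \ref{main}, the first two rows contain every Consistent, $k$-Rich function, up to ties.}
\end{center}
\end{table}

In the next four lemmas, $F$ is Consistent and $k$-Rich. Let $P$ be a partition of $S$ into at least $k$ parts, which we call \emph{cells}. Let $\Pi(P)$ be the set of $k$-partitionings that split no cell. The source $\Glue_P(g)$ has a $g$-bit key on every pair of points that lie in a common cell. It adds the same amount to $L_\Gamma$ for all $\Gamma\in\Pi(P)$. By Lemma \ref{basic}(b), if $F(X)\in\Pi(P)$ then $F(X\otimes\Glue_P(g))=F(X)$.

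\begin{lemma}\label{glue}
If $P$ has more than $k$ cells, then for every $X$ and all large $g$ we have $F(X\otimes\Glue_P(g))\in\Pi(P)$.
\end{lemma}
\begin{proof}
Take $g$ so large that $F(X\otimes\Key_\Lambda(g))=\Lambda$ for all $\Lambda\in\Pi$. Suppose that $\Gamma=F(X\otimes\Glue_P(g))$ separates two points $i,j$ of one cell. There are more cells than clusters, so some cluster meets two cells. Split it into its intersection with one of these cells and the remainder, obtaining $k+1$ pieces. Merge the piece containing $i$ with the piece containing $j$, and call the result $\Lambda$. Then $\Lambda\in\Pi$ and $\Lambda\ne\Gamma$.

Now apply $\Gamma$-moves. Delete every glue key that crosses $\Gamma$, except the one on $\{i,j\}$. Let the piece of $i$ learn that key from $i$, and the piece of $j$ learn it from $j$. Give each other piece $g$ fresh common bits. The result is $X\otimes\Key_\Lambda(g)\otimes Y$, where $Y$ consists of the glue keys that do not cross $\Gamma$. Each of these lies inside one piece. So the result is also a $\Lambda$-transformation of $X\otimes\Key_\Lambda(g)$. Its output is then both $\Gamma$ and $\Lambda$, a contradiction.
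\end{proof}

To apply Theorem \ref{convert}, we must keep every third partitioning from winning in the middle of a conversion.

\begin{lemma}\label{adjacent}
Let $P$ have $k+1$ cells, including $A$, $B$ and $C$. Let $\Gamma$ merge $A$ with $B$, and let $\Gamma'$ merge $A$ with $C$. Then $\{\Gamma,\Gamma'\}$ is regular.
\end{lemma}
\begin{proof}
Put $\Delta(X)=L_{\Gamma'}(X)-L_\Gamma(X)=I(X_A;X_B)-I(X_A;X_C)$. If \eqref{mono} fails, there are $X,Y$ with $F(X)=\Gamma$, $F(Y)=\Gamma'$ and $\Delta(X)<\Delta(Y)$. Choose a representative of each cell, with $a,b,c$ representing $A,B,C$.
\begin{enumerate}
\item In any source, let each representative learn the data of its cell. Remove the data of all other points, which is the reverse of learning. Then let the representatives other than $a,b,c$ forget everything. Each step is a move for both $\Gamma$ and $\Gamma'$, or the reverse of such a move, so it preserves $\sim$. Thus $X$ is equivalent to the three-point source $(X_A,X_B,X_C)$ held by $a,b,c$, and likewise for $Y$. By Theorem \ref{convert} there is a chain $X=X^0,X^1,\dots,X^r=Y$ of $\Gamma$-moves and reversed $\Gamma'$-moves.

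\item Choose $m$ with $F(X^j\otimes\Key_\Gamma(m))=\Gamma$ for all $j$. Let $W$ consist of $m$-bit keys on $\{a,b\}$ and on $\{a,c\}$. Let $\Par$ be the parity on $\{a,b,c\}$ with shares in $\Z_{2^m}$ and sum zero. Choose $g$ large enough for Lemma \ref{glue} to apply to $X\otimes\Par$, to $Y\otimes\Par$ and to every $X^j\otimes W$. Put $Z=W\otimes\Glue_P(g)$.

\item We claim that $\Lambda=F(X^j\otimes Z)$ is $\Gamma$ or $\Gamma'$. We know that $\Lambda\in\Pi(P)$, so if $\Lambda\ne\Gamma'$ it separates $a$ from $c$. Delete the key on $\{a,c\}$, let $A$ and $B$ learn the key on $\{a,b\}$ from their representatives, and give every other cell $m$ fresh common bits. These are $\Lambda$-moves. They produce $X^j\otimes\Key_\Gamma(m)\otimes\Glue_P(g)$, whose output is $\Gamma$. Hence $\Lambda=\Gamma$.

\item No member of $\Pi(P)$ has $a,b,c$ in one cluster. By Lemma \ref{basic}(c),
$$F(X\otimes\Par\otimes\Glue_P(g))=F(X\otimes\Glue_P(g))=\Gamma.$$
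Let $a$ learn the share of $b$. This $\Gamma$-move turns $\Par$ into $W$, so $F(X\otimes Z)=\Gamma$. In the same way, with $a$ learning the share of $c$, we get $F(Y\otimes Z)=\Gamma'$.
\end{enumerate}
By steps 3 and 4, the output changes from $\Gamma$ to $\Gamma'$ at some step of the chain $X^j\otimes Z$. That step is a $\Gamma$-move or a reversed $\Gamma'$-move, which contradicts Consistency.
\end{proof}

\begin{lemma}\label{potential}
If every pair in $\Pi(P)$ is regular, then $\Pi(P)$ is regular, and the penalty respected on it is unique up to an additive constant.
\end{lemma}
\begin{proof}
We may assume that $P$ has more than $k$ cells. Let $v(X)$ be the vector $(L_\Gamma(X))_{\Gamma\in\Pi(P)}$ with its mean subtracted from every coordinate, and let $D$ be the set of all $v(X)$. Products show that $D$ is closed under addition. It is also convex. Indeed, let all points hold a coin $E$ of bias $\lambda$, and the data of $X$ or of $Y$ according to its value. The description lengths are then $kH(E)+\lambda L_\Gamma(X)+(1-\lambda)L_\Gamma(Y)$.

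By Lemma \ref{glue}, each $w\in D$ equals $v(X)$ for some $X$ with $F(X)\in\Pi(P)$. Choose such an $X$ and put $\varphi(w)=F(X)$. By \eqref{mono}, Theorem \ref{sy} applies to $\varphi$ and yields a penalty $c$ on its range.

Now take any $X$ with $F(X)=\Gamma\in\Pi(P)$, and let $u=v(\Key_\Gamma(1))$. For $0<t\le1$, the vector $w=v(X)+tu$ lies in $D$. If $\varphi(w)=\Lambda\ne\Gamma$, then \eqref{mono} gives $0\le t(u_\Gamma-u_\Lambda)$, contrary to \eqref{keycost}. So $\varphi(w)=\Gamma$. Since every $\Gamma$ is an output of $F$, the map $\varphi$ is onto. Letting $t\to0$ shows that $\Gamma$ minimizes $v_\Lambda(X)+c(\Lambda)$ over $\Lambda\in\Pi(P)$. Thus $F$ respects $c$.

Suppose that $F$ also respects $c'$. The function $w\mapsto\min(w+c)-\min(w+c')$ is continuous on the convex set $D$. It equals $(c-c')(\varphi(w))$, so it takes finitely many values and must be constant. As $\varphi$ is onto, $c-c'$ is constant.
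\end{proof}

The last lemma compares two distant partitionings by using a parity to place others between them.

\begin{lemma}\label{bridge}
Let $P$ have more than $k$ cells, let $\Gamma,\Gamma'\in\Pi(P)$, and let $T\subseteq S$ lie inside no cluster of $\Gamma$ or of $\Gamma'$. Let $\T$ be the set of members of $\Pi(P)$ with a cluster containing $T$, and assume $\T\neq\emptyset$. If $F$ respects one function $c$ on both $\T\cup\{\Gamma\}$ and $\T\cup\{\Gamma'\}$, then it respects $c$ on $\{\Gamma,\Gamma'\}$.
\end{lemma}
\begin{proof}
Write $J_\Lambda=L_\Lambda(X)+c(\Lambda)$. By symmetry it suffices to rule out that $F(X)=\Gamma$ and $J_{\Gamma'}<J_\Gamma$. In that case $\mu=\min_{\Lambda\in\T}J_\Lambda\ge J_\Gamma$, so some $t>0$ satisfies
$$J_{\Gamma'}<\mu-t<J_\Gamma .$$
Let $X'=X\otimes\Par\otimes\Glue_P(g)$, where $\Par$ is a parity of strength $t$ on $T$, and $g$ is large enough that $F(X')\in\Pi(P)$. Up to a common constant, the penalized lengths on $X'$ are $J_\Gamma$ and $J_{\Gamma'}$ for our pair, and $J_\Lambda-t$ for $\Lambda\in\T$.

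Every member of $\T$ is now strictly worse than $\Gamma'$, so $F(X')\notin\T$. By Lemma \ref{basic}(c), $F(X')=F(X\otimes\Glue_P(g))=\Gamma$. But $\Gamma$ is strictly worse than the best member of $\T$, a contradiction.
\end{proof}

\begin{theorem}\label{twopart}
Let $F$ be Consistent and $k$-Rich. There is a penalty $c:\Pi\to\mathbb R$, unique up to an additive constant, such that $F(X)$ minimizes $\sum_{C\in\Gamma}H(X_C)+c(\Gamma)$ over $\Gamma\in\Pi$ for every source $X$.
\end{theorem}
\begin{proof}
By Lemma \ref{potential}, applied to the partition into singletons, it suffices to show that every pair $\Gamma\neq\Gamma'$ is regular. Let $P$ be their common refinement, with $k+d$ cells, and call $d\ge1$ their \emph{distance}. We use induction on $d$.

Choose $x,y$ in different cells but in one cluster of $\Gamma$, and $x',y'$ in different cells but in one cluster of $\Gamma'$. Then $\Gamma'$ separates $x,y$, and $\Gamma$ separates $x',y'$. Call the pair \emph{overlapping} if we can choose $x=x'$, and make that choice when possible. If the pair is not overlapping, the four points lie in different cells. The cells of $x',y'$ are then clusters of $\Gamma$, and the cells of $x,y$ are clusters of $\Gamma'$.

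When $\T=\{\Lambda\}$, the hypothesis on $c$ in Lemma \ref{bridge} only asks that $\{\Lambda,\Gamma\}$ and $\{\Lambda,\Gamma'\}$ be regular, since their penalties can be shifted to agree at $\Lambda$. We use this in cases 2 to 4.
\begin{enumerate}
\item \textit{$d=1$, overlapping.} This is Lemma \ref{adjacent}.

\item \textit{$d=1$, not overlapping.} Take $T=\{x,x'\}$. The only member $\Lambda$ of $\T$ merges the cells of $x$ and $x'$. Case 1 applies to $\Lambda$ and each of $\Gamma,\Gamma'$.

\item \textit{$d=2$, overlapping.} Take $T=\{x,y,y'\}$, which meets three cells. The only member $\Lambda$ of $\T$ merges them. It keeps $x,y$ together and $x,y'$ together, so it is at distance 1 from both $\Gamma$ and $\Gamma'$.

\item \textit{$d=2$, not overlapping.} Take $T=\{x,y,x'\}$. Again $\T=\{\Lambda\}$, and $\Lambda$ is at distance 1 from $\Gamma$. The common refinement of $\Lambda$ and $\Gamma'$ is $P$, and this pair overlaps at $x'$. So case 3 applies to it.

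\item \textit{$d\ge3$.} Take $T=\{x,y,x',y'\}$. Let $P_1$, $P_2$ and $P_3$ be obtained from $P$ by merging the cells that meet $\{x,y\}$, $\{x',y'\}$ and $T$, respectively. Since $P_3$ has at least $k+d-3\ge k$ cells, $\T=\Pi(P_3)$ is nonempty. All distances within $\Pi(P_1)$ and within $\Pi(P_2)$ are less than $d$. By induction and Lemma \ref{potential}, $F$ respects a penalty $c_1$ on $\Pi(P_1)\supseteq\T\cup\{\Gamma\}$ and a penalty $c_2$ on $\Pi(P_2)\supseteq\T\cup\{\Gamma'\}$. By the uniqueness in Lemma \ref{potential} for $P_3$, these differ by a constant on $\T$. Shift $c_2$ so that they agree there, and apply Lemma \ref{bridge}.
\end{enumerate}
Every pair is therefore regular.
\end{proof}

\begin{theorem}\label{main}
Up to ties, MDL is the only Clustering Function on sources: every Clustering Function returns a minimizer of $\sum_{C\in\Gamma}H(X_C)$ on every source.
\end{theorem}
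\begin{proof}
By Theorem \ref{twopart} and Scale-Invariance, $F(X)=F(X^{\otimes m})$ minimizes $L_\Gamma(X)+c(\Gamma)/m$ for every $m$. Let $m\to\infty$.
\end{proof}

The axioms also make sense when the input is a polymatroid $f$. A new variable $M$ is an extension of $f$ to one more element, and giving it to $i$ replaces $f(A)$ by $f(A\cup M)$ for all $A\ni i$. The relation $M\perp B\mid A$ means $f(A\cup M)-f(A)=f(A\cup B\cup M)-f(A\cup B)$. Products become sums, and keys and parities are replaced by their entropy functions.

\begin{theorem}\label{submod}
Theorems \ref{exist}, \ref{twopart} and \ref{main} hold for partitioning functions on polymatroids, with $f(C)$ in place of $H(X_C)$.
\end{theorem}
\begin{proof}
Theorem \ref{exist} uses only submodularity. The proofs of Lemmas \ref{glue} to \ref{bridge} copy or remove the entire data of points, and make moves on added keys and parities. All of these operations are available for polymatroids, and $D$ is convex because polymatroids form a convex cone. So only Theorem \ref{convert} needs a new proof.

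We use the standard decomposition of a three-point polymatroid \citep[see][]{zhangyeung}. It is a nonnegative combination of eight entropy functions: three private bits, three one-bit keys, a bit common to all points, and a one-bit parity on all points. Explicitly, define $I$ from $f$ by the usual formulas, and let $\tau=I(1;2)-I(1;2\mid3)$, which is symmetric in the three points. The private bit of $i$ has weight $f(S)-f(S\setminus i)$. If $\tau\ge0$, the common bit has weight $\tau$ and the key on $\{i,j\}$ has weight $I(i;j\mid l)$, where $l$ is the third point. If $\tau<0$, the parity has weight $-\tau$ and that key has weight $I(i;j)$. This combination agrees with $f$ on the seven quantities $f(S)-f(S\setminus i)$, $I(i;j)$ and $\tau$, which determine $f$.

Moves on polymatroids can be scaled by positive reals. The private bits, the key on $\{2,3\}$, the common bit and the parity can each be discarded, point by point in the order $1,2,3$, using (R1) to (R4). By the symmetry between 2 and 3 they can also be created, so each is equivalent to zero. By \eqref{cancel}, equal weights of the other two keys cancel. Hence $f$ is equivalent to a key of weight $\Delta(f)$ on $\{1,2\}$ if $\Delta(f)\ge0$, and to a key of weight $-\Delta(f)$ on $\{1,3\}$ otherwise. Adding weight to the first key and removing weight from the second are $\Gamma$-transformations. So $\Delta(f)\le\Delta(f')$ implies $f\preceq f'$.
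\end{proof}

These theorems also settle the role of the tree of \cite{gomoryhu} for the symmetric submodular function $A\mapsto I(X_A;X_{S\setminus A})$. For $k=2$, minimizing $L_\Gamma$ means minimizing this function. The axioms then force exactly what Queyranne's algorithm computes \citep{queyranne}, namely a cut given by a lightest edge of the tree.

For larger $k$, cutting the $k-1$ lightest tree edges can violate Consistency. Take $n=4$, $k=3$ and the key graph with $s(1,2)=6$, $s(1,3)=s(2,3)=4$, $s(3,4)=7$, and no other keys. The tree has weights $10$, $8$ and $7$, and the rule keeps only $\{1,2\}$ together. After the two between-cluster keys of length 4 are deleted, it keeps only $\{3,4\}$ together. By Theorem \ref{main}, no other approximation can repair this. Every Clustering Function finds an exact minimum $k$-cut of every key graph, a problem that is NP-hard when $k$ is part of the input \citep{goldschmidt}.

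\section{Conclusions \& Future directions}

For similarities, Kleinberg's axioms leave a choice among methods. For random variables, they determine the method up to ties. The difference is that a point can pass on what it knows. This creates enough transformations to fix the rate at which any kind of dependence is exchanged for any other, and that rate is measured by Shannon information. Without Scale-Invariance, the only further freedom is a fixed cost for each partitioning, which is the freedom of a two-part code.

Three questions remain. We do not know whether surjectivity can replace our form of $k$-Richness. We have kept $k$ fixed, and it would be good to know whether Consistency also forces a two-part code when the function chooses the number of clusters. Finally, Theorem \ref{convert} passes through sources with large alphabets, and we do not know which restricted families, such as Gaussian sources, admit the same characterization.

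\end{document}
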